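# Work-Optimal Parallel Generation of Uniform Random Networks with Given Degrees When Hubs Do Not Dominate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massive random networks can be generated efficiently in parallel when the degrees are prescribed only in expectation. Null models for network analysis ask for more: a simple graph with exactly the given degrees, drawn uniformly from all such graphs. We present a distributed-memory parallel algorithm for this problem. Let $m$ be the number of edges and $\Delta$ the maximum degree, and assume that the $\Delta$ largest degrees make up at most a small constant fraction of the degree sum. For any fixed $\gamma>0$ and $P\le m^{1-\gamma}$ processors, the algorithm returns an exactly uniform graph in expected time and space $O(m/P)$ per processor, with an expected polylogarithmic number of communication rounds. For power-law sequences with any fixed exponent above $2$, and for $d$-regular graphs on $n$ nodes with $d\le n^{1-\eta}$ for a fixed $\eta>0$, the expected number of rounds is constant.

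## I. Introduction

Random networks serve as a baseline for deciding whether a feature of an observed network is explained by its degrees alone. Observed networks now have billions of edges, so the baseline must be generated on many processors [1]. Alam and Khan [2] did this for the Chung–Lu (CL) model [3]. For expected degrees with sum $S$ and maximum $\Delta$, where $\Delta^2<S$, their algorithm takes $O(\frac{m+n}{P}+P)$ time and $O(n)$ space per processor. It relies on the independence of the edges. This independence is lost when the degrees must be met exactly.

Uniform generation with exact degrees has mostly been studied sequentially. McKay and Wormald [4] removed the loops and repeated edges of the configuration model [5] by switchings, for $\Delta^4=O(m)$. Gao and Wormald [6] treated power laws with exponent above about $2.881$, and Arman, Gao and Wormald [7] achieved linear time for both classes. Riordan and Wormald [8] recently achieved linear time for $d$-regular graphs with $d=O(\sqrt n)$. A sequential sampler with expected polynomial time for every graphical sequence is given in [9]. Among parallel algorithms, that of Bhuiyan, Khan and Marathe [10] is not uniform. Those of [11], [12] run Markov chains, so their output is at best approximately uniform. Allendorf et al. [13] parallelized parts of the power-law generator of [7] on shared memory. We know of no earlier exactly uniform generator that combines linear work with polylogarithmically many rounds for these classes.

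In this paper we give such a generator. Let $J$ be the sum of the $\Delta$ largest degrees. If $J\le cS$ for a small absolute constant $c$, our algorithm runs in expected time $O(m/P)$ on $P\le S^{1-\gamma}$ processors, with $O(\log^{12}m)$ expected rounds. If $J\le S^{1-\eta}$ for a fixed $\eta>0$, the expected number of rounds is constant (Theorem 5). Since $J\le\Delta^2$, our assumption follows from the CL condition strengthened by a constant factor. It also holds for all large power-law sequences with exponent above $2$, which may violate the CL condition. Even for $P=1$ this extends the ranges of [7], [8].

The main difficulty is that every repair of a repeated edge changes the graph on which later repairs operate. We design the repairs so that, in any state, few of them touch any given pair of nodes. They can then be executed speculatively, and errors die out geometrically.

Several ingredients are borrowed. The parameter $J$ and the form of our switching appear in Gao and Ohapkin [14]. Reusing the unexamined part of a rejected sample is the randomness recycler of Fill and Huber [15]. Our acceptance step is a form of the reciprocal rejection of [8], combined with the first-witness rule of Karp and Luby [16]. Parallel replay of a sequential random process is used in [17]–[19]. Our contribution is a recycler that remains free of hot spots under heavy-tailed degrees, the proof of this property (Theorem 3), and the resulting work-optimal schedule.

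Section II fixes the notation. Section III gives the sequential algorithm, and Section IV parallelizes it. Section V applies the result to common degree sequences, and Section VI concludes. Three routine lemmas are proved in the Appendix.

## II. Preliminaries and Notations

The input is a graphical sequence $d_1\ge\dots\ge d_n\ge1$ with sum $S=2m$. Let $\Delta=d_1$. Nodes $1,\dots,\Delta$ are the *hubs*, and $J=d_1+\dots+d_\Delta$. An *arc* is an oriented edge, and $\Gamma(w)$ is the set of neighbors of $w$.

We use the bulk-synchronous model [20] with words of $O(\log S)$ bits. Processors have private memories and exchange messages between *supersteps*. The time of a superstep is the largest number of operations and message words handled by one processor. Input and output are spread evenly over the processors. A *bulk step* on $N$ records sorts them by integer keys of $O(\log S)$ bits, computes prefix sums, or lets each record access one entry of a global dictionary. For $P\le S^{1-\gamma}$, a bulk step takes $O(1)$ supersteps and $O(N/P+S^{\gamma/2})$ expected time (Lemma 7).

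Set
$$\kappa=\frac{\max(J,\lceil\sqrt S\rceil)}{S},\qquad L=\lceil\log_2S\rceil,\qquad D=d_{\Delta+1},\qquad M=2\Delta+L+1 .$$
Inputs of bounded size can be handled by enumeration, so we assume that $\kappa\le c$ and that $S$ is large. The letter $C$ denotes absolute constants that do not depend on $c$, and $c$ is chosen last. We have $\Delta D\le J$ and $(L+1)D\le\max(\Delta D,(L+1)^2)\le\kappa S$. Hence
$$J+MD\le4\kappa S.\tag{1}$$

A pair $uv$ of distinct nodes is *heavy* if $d_ud_v>S$ and $d_u,d_v\ge20L$. Otherwise it is *light*. We use three facts.

- **(F1)** If $v$ is not a hub, then $d_ud_v\le\Delta D\le\kappa S$, so $uv$ is light.
- **(F2)** If $uv$ is light, then $d_ud_v\le\max(S,20L\Delta)\le LS$.
- **(F3)** If $uv$ is heavy, then $v<\kappa d_u$. Indeed, nodes $1,\dots,v$ are hubs of degree above $S/d_u$, so $vS/d_u<J$.

## III. Configuration Model and Efficient Sequential Algorithm

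A *pinning* $\pi$ is a set of node pairs, each with a multiplicity that may be zero. All loops $uu$ are always pinned. The *residual degree* $r_u$ is $d_u$ minus the number of pinned edge ends at $u$, and $R=\sum_ur_u$. Let $\Omega(\pi)$ be the set of simple graphs with degrees $r$ in which no pinned pair is an edge. The algorithm maintains a pinning $\pi$ and a graph $G\in\Omega(\pi)$.

To start, give node $u$ exactly $d_u$ *stubs* and pair all stubs uniformly at random. Pin the loops and the repeated pairs with their multiplicities, and let $G$ consist of the other edges. Let $p_u$ be the number of pinned edge ends at $u$ at this moment. With probability at least $2/3$ (Lemma 8),
$$\sum_up_u\le24\kappa S\qquad\text{and}\qquad p_u\le24\kappa d_u+4L\ \text{ for all }u.\tag{2}$$

Each of the $T\le12\kappa S$ pinned edges becomes a *task*. A task performs two kinds of *jobs*. The job Lower($uv$) decreases the multiplicity of $uv$ by one. The job Release($uv$) unpins a non-loop pair of multiplicity zero. An attempt at a job may fail, and it then leaves $G$ unchanged.

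An attempt inspects $G$ only through *queries*. A query draws a random neighbor of a node, draws a random arc, or tests whether an unpinned pair is an edge. The pair drawn or tested is said to be *queried*.

**Algorithm 1: Sequential uniform generation**

```
procedure Serial-Uniform(d)
    pair the stubs at random; pin loops and repeated pairs
    restart unless (2) holds
    put the T pinned edges in uniformly random order
    for t = 1, ..., T: Task(t)
    return G

procedure Task(t)             // the t-th pinned edge is a copy of e
    if e is not a loop and this is its last copy: push Release(e)
    push Lower(e)
    while the stack is not empty
        attempt the top job
        if it succeeds: pop it
        else
            for every pair f queried in this attempt
                pin f with its multiplicity (0 or 1) in G
                push Release(f)
                if f is an edge: delete it from G and push Lower(f)
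            if the stack has more than L jobs: restart Serial-Uniform
```

During any attempt, at most $L$ pairs pinned by the current task are still pinned, each with multiplicity at most one. Hence $r_u\ge d_u-p_u-L$, and (2) gives
$$R\ge S/2,\qquad r_u\ge d_u/2\ \text{ whenever } d_u\ge20L.\tag{3}$$

### A. Switchings

Fix a pinned pair $uv$, possibly a loop. A *candidate* is a tuple $(x,x',y,y')$ of one of two kinds.

- An *up-candidate* has two *parts*, the arcs $(x,x')$ and $(y,y')$. There are $R^2$ of them.
- A *down-candidate* has three parts: $x\in\Gamma(u)$, $y\in\Gamma(v)$ and an arc $(x',y')$. If $u=v$, we require $x\ne y$. There are $r_u(r_v-\mathbf 1_{u=v})R$ of them.

A candidate is *valid* if the following conditions hold.

1. The five pairs $ux,vy,x'y',xx',yy'$ are distinct and unpinned.
2. The pairs $ux$ and $vy$ are light, and $x'$ and $y'$ are not hubs.
3. The pairs $ux,vy,x'y'$ are non-edges (for up), or $xx',yy'$ are non-edges (for down).

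A *flip* exchanges edges and non-edges on the five pairs. Flipping a valid up-candidate adds one edge end at $u$ and one at $v$, and we compensate by lowering the multiplicity of $uv$. The tuple becomes a valid down-candidate of the new graph, and flipping it again undoes the change. This is a bijection between graphs with a marked valid up-candidate and graphs with a marked valid down-candidate.

Let $B(w)$ consist of the hubs, the neighbors of $w$, and the nodes that form a pinned pair with $w$, including $w$ itself. We call the following conditions *flaws*.

| Kind | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| up | $x\in B(u)$ | $y\in B(v)$ | $y\in B(x)$ | $x'\in B(y')$ | $y'\in B(x')$ |
| down | $x'\in B(x)$ | $x'\in B(y)$ | $y'\in B(y)$ | $ux$ heavy | $vy$ heavy |

Every invalid candidate has a flaw (Lemma 9). Each flaw restricts one part, which we call *special*, once the other parts are fixed. Let $\nu$ be the number of possible values of the special part.

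For a flaw $z\in B(w)$, the special part is the arc with end $z$, and $\nu=R$. The non-hubs of $B(w)$ fit in a list of length $M$. This list has at most $\Delta$ neighbors, $w$ itself, at most $\Delta$ initially pinned partners, and at most $L$ partners pinned by the current task. By (1) and (3), at most $J+MD\le8\kappa\nu$ arcs have the flaw.

For the flaw "$ux$ heavy", the special part is $x$. If $u$ lies in any heavy pair, then $\nu\ge d_u/4$ by (3), and at most $\kappa d_u\le8\kappa\nu$ values have the flaw by (F3). The flaw "$vy$ heavy" is symmetric.

Thus each flaw has probability at most $8\kappa$ given the other parts. The fraction $\beta$ of invalid candidates is at most $\varepsilon=40\kappa$.

When testing validity or flaws, we first check the conditions that need no query. In particular, a test of $z\in B(w)$ queries $wz$ only if $z$ is not a hub.

### B. Exact Acceptance

To correct the bias of a switching we need a coin with heads probability $\beta/\varepsilon$. A *probe* for flaw $i$ first draws the other parts as in a uniform candidate. It then obtains each special value that has the flaw with probability exactly $1/(8\kappa\nu)$, and otherwise returns nothing. This is done as follows.

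**Flaw $z\in B(w)$.** Choose among $J+MD$ tickets, each with probability $1/(8\kappa R)$. There is a ticket $(z,j)$ for each hub $z$ and each $j\le d_z$. There is also a ticket $(l,j)$ for each $l\le M$ and $j\le D$. The latter names the $l$-th entry $z$ of the list above, and is discarded if that entry is blank or a hub. (A neighbor entry is obtained by drawing a random neighbor of $w$.) If $j\le r_z$, draw a uniform arc at $z$.

**Flaw $ux$ heavy.** If $u$ lies in no heavy pair, return nothing. Otherwise choose each node $x\le\kappa d_u$ with probability $1/(8\kappa\nu)$. If $ux$ is heavy and unpinned, test it. Keep $x$ if $ux$ is an edge and the result is a candidate.

If there are $N$ candidates, the probe returns each one having flaw $i$ with probability $1/(8\kappa N)$. The *coin* chooses $i\in\{1,\dots,5\}$ uniformly and runs the probe for $i$. It shows heads if the probe returns an invalid candidate whose first flaw is $i$. Its heads probability is therefore $\beta/(40\kappa)=\beta/\varepsilon$.

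```
procedure Move(kind, uv)
    draw a uniform candidate of the given kind; if it is invalid, fail
    flip it
    loop
        with probability 1 - ε, succeed
        toss the coin for the opposite kind in the new graph
        if it shows tails, undo the flip and fail
```

Let $N$ be the number of candidates before the flip, and $N'$ the number of candidates of the opposite kind after it. Both depend only on the pinning. Put $\alpha=(1-\varepsilon)N'/N$.

An attempt at Lower($uv$) is Move(up, $uv$).

An attempt at Release($uv$) simply unpins $uv$ if $r_ur_v=0$. Otherwise, let $\alpha$ be the value for the down move. With probability $\alpha/(1+\alpha)$ the attempt unpins $uv$ and leaves $G$ unchanged. With the remaining probability it calls Move(down, $uv$), and on success it unpins $uv$ and adds it to $G$. By (3), the probability of calling Move is at most
$$1/\alpha\le Cr_ur_v/S\le C\kappa\min(r_u,r_v).\tag{4}$$

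**Theorem 1.** *If a trial of Algorithm 1 ends without a restart, its output is uniformly distributed over the simple graphs with degrees $d$.*

*Proof.* The *history* consists of the initial pinning, the order of the tasks, and the outcome of each attempt. An outcome is either "success" or the set of pairs pinned on failure, with their multiplicities. We show that, given the history, $G$ is uniform on $\Omega(\pi)$. This holds initially by Lemma 8.

Suppose that it holds before a call of Move. Fix a graph $G'$ of the target class, with invalid fraction $\beta$ for the opposite kind. By the bijection, $G'$ arises from $(1-\beta)N'$ pairs of a graph and a valid candidate. Each pair is drawn with probability $1/(N|\Omega(\pi)|)$. The loop succeeds with probability $(1-\varepsilon)\sum_{k\ge0}\beta^k=(1-\varepsilon)/(1-\beta)$. So Move returns $G'$ with probability $\alpha/|\Omega(\pi)|$, which does not depend on $G'$. This settles a successful Lower.

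After a successful Release, the target class consists of the graphs without $uv$ and the graphs with $uv$. The latter do not exist if $r_ur_v=0$. Otherwise the two branches produce the two kinds, each graph with probability $\alpha/((1+\alpha)|\Omega(\pi)|)$.

Now consider the transcript of a failed attempt, including all random choices and answers. A neighbor draw at $w$ returns each neighbor with a probability determined by $r_w$, and an arc draw returns each arc with probability $1/R$. All flipped pairs are among the queried pairs. Hence the transcript has the same probability for all $G\in\Omega(\pi)$ that agree with it on the queried pairs, and probability zero for all others. Deleting the newly pinned edges maps these graphs bijectively onto the class of the new pinning.

Restarts depend only on the history. At the end only loops are pinned, with multiplicity zero. ∎

## IV. Parallel Algorithm for Exact Degrees

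The parallel algorithm computes the same graph as Algorithm 1 would with the same random choices. We need three things: a bound on the cost of a task, a bound on the interference between tasks, and a schedule that exploits both.

### A. Cost and Interference of Tasks

Divide an attempt into *phases*. The first phase includes everything before the loop of Move, and each coin toss is a further phase. A phase queries at most $10$ pairs, so it accounts for at most $20$ new jobs. Put
$$A=\kappa^{-1/200},\qquad \delta=\kappa^{1/4}=A^{-50}.$$

Fix any state reachable between two tasks, with neighborhoods $\Gamma^0$ and residual degrees $r^0$. Fix also a task to be run next. Let $\omega_w=\min(\delta,1/r^0_w)$, with $\omega_w=\delta$ if $r^0_w=0$. Take a function $g\ge0$ on the nodes and a number $h>0$ such that
$$\omega_w\sum_{x\in\Gamma^0(w)}g(x)\le2g(w)\ \text{ for all }w,\qquad \frac1S\sum_xr^0_x\,g(x)\le\delta h.\tag{5}$$

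The *record* of the task consists of its own pair and all pairs it has queried so far. A node is *met* if it lies in a recorded pair. Only recorded pairs are ever changed, so an unmet node $x$ still has $r_x=r_x^0$. Define
$$H=h+\sum_{ab\in\text{record}}\bigl(g(a)+g(b)\bigr),\qquad \Psi=A^{s+q/2}H,$$
where $s$ is the size of the stack and $q$ is the number of phases so far. Let $H_*$ be the initial value of $H$. Let $\Psi_i$ be the value of $\Psi$ after $i$ attempts, or $0$ if the task makes fewer attempts.

**Lemma 2.** *Consider an attempt that starts with value $H$, and let $H^{(k)}$ be the value after its first phase and $k$ coins. Then*
$$\mathbb E\bigl[H^{(k)};\ \text{at least $k$ coins are tossed}\bigr]\le C(C\delta)^kH\qquad(k\ge0).\tag{6}$$
*Moreover, $\sum_{i\ge0}\mathbb E\,\Psi_i\le2A^2H_*$.*

*Proof.* During one phase, $H$ grows to at most $C(H+\sum g(x))$, where the sum is over the newly met nodes. We bound this sum.

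Draw a neighbor $x$ of a met node $w$ that lies in $k_w\ge1$ recorded pairs. If $x$ is unmet, then $x\in\Gamma^0(w)$. Also $r^0_w\le r_w+k_w\le2k_wr_w$ and $k_wg(w)\le H$. Hence (5) gives
$$\mathbb E[g(x);\,x\text{ unmet}]\le\frac{2g(w)}{r_w\omega_w}\le4H\Bigl(1+\frac1{\delta r_w}\Bigr).\tag{7}$$
For an end $x$ of a uniform arc, (3) and (5) give
$$\mathbb E[g(x);\,x\text{ unmet}]\le2\delta h.\tag{8}$$
Consequently every node $w$ of a uniform candidate satisfies
$$\mathbb E\,g(w)\le CH/\delta.\tag{9}$$
Finally, if $ux$ is heavy, then (3) gives
$$1/r_u\le2/d_u\le2d_x/S\le4r^0_x/S.\tag{10}$$

*The first phase.* We claim that
$$\mathbb E\,H^{(0)}\le CH,\qquad \mathbb E[H^{(0)};\text{ the candidate is invalid}]\le C\delta H.\tag{11}$$
For Lower, both bounds follow from (8) and $\beta\le\varepsilon$.

For Release, the arc is again handled by (8). The neighbor $x$ is drawn with probability at most $\min(1,C\kappa r_u)$ by (4). So by (7) it contributes at most $CH$ in expectation. Given $x$, the flaws other than "$ux$ heavy" have total probability at most $C\kappa$, so they contribute at most $C\kappa H$ to the second bound. The flaw "$ux$ heavy" contributes at most $\sum_x4r^0_xg(x)/S\le4\delta h$, by (10). The same argument applies to $y$.

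*A coin.* Let $H$ now be the value before the toss. By (9), drawing the non-special parts raises it to at most $CH/\delta$ in expectation. By (7), a neighbor entry of the list then contributes at most $CH/\delta^2$. A special arc takes each value with at most $1/(8\kappa)$ times the uniform probability, so by (8) it contributes at most $C\delta h/\kappa$. A heavy partner $x$ is tested with probability at most $1/(2\kappa d_u)\le r^0_x/(\kappa S)$, so it also contributes at most $C\delta h/\kappa$.

Thus a coin multiplies $H$ by at most $C\delta^{-3}$ in expectation. Given the past, each coin is tossed with probability at most $\varepsilon=40\delta^4$. Together with (11), this proves (6).

*The potential.* An attempt either succeeds without a coin, draws an invalid candidate, or tosses $k\ge1$ coins. By (6) and (11), it multiplies $\Psi$ in expectation by at most
$$CA^{-1/2}+CA^{20.5}\delta+\sum_{k\ge1}A^{20.5(k+1)}\,C(C\delta)^k .$$
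Since $\delta=A^{-50}$, this is at most $1/2$ when $c$ is small. Finally, $\Psi_0\le A^2H_*$. ∎

**Theorem 3.** *The following hold in every state reachable between two tasks.*

*(a) The number $q$ of phases of the next task satisfies $\Pr\{q>i\}\le2^{5-i}$ for all $i$. It exceeds some $Q=O(L/\log(1/\kappa))$ with probability at most $S^{-10}$. The task causes a restart with probability at most $S^{-10}$.*

*(b) For every pair $ab$,*
$$\sum_{\text{remaining tasks}}\Pr\{\text{the task, if run next, queries }ab\}\le\rho:=L^2\kappa^{1/5}.$$

*Proof.* (a) Apply Lemma 2 with $g=0$ and $h=1$. Markov's inequality gives $\Pr\{q>i\}\le2A^{2-i/2}$, and it bounds the probability that the stack exceeds $L$ by $2A^{2-L}$. For small $c$ we have $A\ge2^{20}$. The claims follow with $Q=\lceil20L/\log_2A\rceil+6$.

(b) Loops are never queried, so let $a\ne b$. Define
$$(Uf)(w)=\omega_w\sum_{x\in\Gamma^0(w)}f(x),\qquad \|f\|=\sum_w\frac{f(w)}{\omega_w}.$$
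For $f\ge0$ we have $\|Uf\|=\sum_xr^0_xf(x)\le\|f\|$. Let $f$ equal $\omega_a$ at $a$, $\omega_b$ at $b$, and zero elsewhere. Put
$$g=\sum_{k\ge0}2^{-k}U^kf,\qquad h=\frac4{\delta S}.$$
Then $Ug\le2g$ and $\|g\|\le4$, so (5) holds.

We show that an attempt starting with value $H$ queries $ab$ with probability at most $CLH$. We use the bounds
$$H\ge\frac1S,\qquad g(a)\ge\omega_a\ge\min\Bigl(\delta,\frac1{d_a}\Bigr)\ge\frac{\delta}{d_a}.$$
By (3), we also have $1/r_a\le20L/d_a$ whenever $r_a\ge1$. The roles of $a$ and $b$ are symmetric, so we treat one orientation.

*Tests on a uniform candidate.* Each validity or flaw test concerns a pair $wz$, where $z$ is an end of a uniform arc independent of $w$. So $\Pr\{z=b\mid w\}\le2d_b/S$. There are two cases.

- The node $w$ is $u$ or $v$, and the pair is light. By (F2), $d_b/S\le\min(\kappa,L/d_a)\le L\omega_a$. The test hits $ab$ with probability at most $2Lg(w)\le2LH$.
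- The node $z$ is not a hub. By (F1), $d_b/S\le\kappa/d_a\le\kappa\omega_a/\delta$. By (9), the test hits $ab$ with probability at most $2(\kappa/\delta)\,\mathbb E g(w)\le CH$.

*The first phase.* An arc draw hits $ab$ with probability at most $C/S$. By (4), a neighbor draw at $u=a$ or $v=a$ hits it with probability at most $\min(C\kappa,20L/d_a)\le CL\omega_a$. Including the tests, the total is at most $CLH$.

*A coin.* Let $H$ be the value before the toss. The returned candidate takes each value with at most $1/(8\kappa)$ times the uniform probability, so its tests contribute at most $CLH/\kappa$. Arc draws contribute at most $C/(\kappa S)$. A neighbor draw at a node $w$ contributes at most $C\Pr\{w=a\}/r_a\le(CL/\delta)\,\mathbb Eg(w)\le CLH/\delta^2$. The test of a heavy pair at $u=a$ or $v=a$ contributes at most $1/(2\kappa d_a)\le\omega_a/\kappa$, because $d_a>1/\kappa$ by (F3). The total is at most $CLH/\kappa$.

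Each coin is tossed with conditional probability at most $40\kappa$. Summing over the coins with (6) proves the bound $CLH$ for the whole attempt.

Since $H\le\Psi$, Lemma 2 shows that a task queries $ab$ with probability at most $CLA^2H_*$. The sum of $H_*$ over the remaining tasks is at most
$$Th+\sum_wp_wg(w)\le\frac{48\kappa}{\delta}+4\max_wp_w\omega_w .$$
If $d_w<20L$, then $p_w\omega_w\le20L\delta$. Otherwise (2) and (3) give $p_w\omega_w\le48\kappa+4L\delta$. So the sum in (b) is at most $CL^2A^2\delta=CL^2\kappa^{0.24}\le\rho$. ∎

### B. Distributed Representation

The graph is stored in mutable *cells* of the global dictionary. The cell of a stub holds its mate. The cell of a pair holds the two stubs of that edge, or nil, which is the default. A task *owns* the cells of its two initially pinned stubs. The last task of a pair also owns the cell of that pair.

A task keeps its stack, its own pins and its writes in private memory. When it ends, it publishes a *write list*. All pairs that it pinned have been released by then. Hence the pinning between tasks is known in advance from the task order.

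We list the stubs of each node, and also all stubs together, in the order in which they become unpinned. To draw a neighbor or an arc, task $t$ picks a uniform stub from the appropriate prefix, skipping its privately pinned stubs, and reads its mate. The list used by a probe contains the initially pinned partners in a fixed order, with blanks for those already released. These tables are built in $O(1)$ bulk steps. What task $t$ learns from them depends only on the initial pairing and on which tasks occupy positions $1,\dots,t$.

Every random choice is a uniform integer below $S^{O(1)}$. Each task has a private tape of random blocks of $O(L)$ bits, generated on first use and then stored. A choice is made from one block, except that with probability at most $S^{-20}$ the block is rejected and the next one is used.

The *true run* of a task is its execution in Algorithm 1 with this representation and this tape. A run *touches* a cell if it reads or writes it. A true run never touches a cell owned by a later task. It touches a pair cell that it does not own only if it queries that pair. It touches a stub cell that it does not own only if it queries the edge containing that stub at the start of the task. So Theorem 3(b) bounds the total probability that the remaining tasks touch any given cell that none of them owns.

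### C. Speculative Execution

A *speculative run* executes a task with its tape on a possibly incorrect view of the cells. It *gives up*, with an empty write list, in any of these cases:

- it exceeds $Q$ phases, rejects a block, or reaches a restart;
- it is about to touch a cell owned by a later task;
- it reads a value that makes its next instruction undefined.

A speculative run touches at most $C_1Q$ cells, for an absolute constant $C_1$. By Theorem 3(a), a run on the correct view gives up with probability at most $3S^{-10}$.

We cut the task order into consecutive *batches*, whose sizes depend only on $T$ and $S$.

**Algorithm 2: Parallel uniform generation**

```
build the pairing, the task order and the tables; restart unless (2) holds
for each batch
    let all write lists of round 0 be empty
    for r = 1, ..., K
        run all tasks of the batch speculatively, in parallel;
        a read by task t returns the value written in round r-1 by the
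        latest earlier task of the batch, or else the stored value
    if no run gave up in round K and rounds K-1 and K have equal lists
        apply the lists of round K in task order
    else
        finish this trial one task at a time, with the same tapes
```

Suppose that the final test is passed. By induction on $t$, every task saw the correct view in round $K$. Hence Algorithm 2 always reproduces Algorithm 1, and its output is exactly uniform by Theorem 1.

Call a task *counted* if neither it nor any earlier task gives up on the correct view. A counted task is *wrong in round $r\ge1$* if its true run reads a cell whose value in its round-$r$ view is incorrect. A counted task that is not wrong performs its true run in that round. All counted tasks are considered wrong in round $0$.

A task becomes *dirty* once an earlier task of the batch, in some round, writes a cell that the task touched in round $1$. Until then it merely repeats its first run.

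**Theorem 4.** *Consider a batch of $k$ tasks that starts from the correct memory. Let $\theta$ be the sum of $1/(T-t+1)$ over all its positions $t$ except the first, and let $\lambda=2C_1Q\rho\theta$. The expected number of tasks wrong in round $r$ is at most $k\lambda^r$. The expected number of counted tasks that become dirty is at most $k(K+1)\lambda$.*

*Proof.* Let $\mathcal F_j$ consist of the initial pairing and of the identities and tapes of the first $j$ tasks. It determines the true and speculative runs of these tasks, and whether they are counted or wrong.

Let $z$ be a cell in a true or speculative write list of task $j$. No later task owns $z$. For $t>j$, given $\mathcal F_{t-1}$, task $t$ is uniform among the $T-t+1$ remaining tasks and has a fresh tape. By Theorem 3(b), it is counted and its true run touches $z$ with probability at most $\rho/(T-t+1)$. Therefore, given $\mathcal F_j$, the expected number of later counted tasks of the batch whose true run touches $z$ is at most $\rho\theta$.

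Suppose that $t$ is wrong in round $r+1$ because of a cell $z$. Then some earlier task $j$ of the batch has a round-$r$ list different from its true list, and $z$ lies in one of the two lists. Task $j$ is wrong in round $r$, and its two lists contain at most $2C_1Q$ cells. So the expected number of wrong tasks is multiplied by at most $\lambda$ in each round.

Now let $t$ be counted and dirty. If it is not wrong in round $1$, its true run touches a cell in a speculative list of an earlier task. If it is wrong in round $1$, its true run reads a cell in the true list of an earlier task. Each task has at most $K+1$ lists, which gives the second bound. ∎

### D. Runtime

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1)$, and let $d$ be a graphical sequence with $J\le cS$. On $P\le S^{1-\gamma}$ processors, Algorithm 2 generates an exactly uniform simple graph with degrees $d$ in expected time and space $O(m/P)$ per processor. The expected number of supersteps is $O(\log^{12}m)$. It is $O(1)$ if also $J\le S^{1-\eta}$ for a fixed $\eta>0$. On a PRAM with $m$ processors, the expected time is polylogarithmic in $m$. The hidden constants depend only on $\gamma$ and $\eta$.*

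*Proof.* The pairing and the task order are obtained by sorting random keys of $3L$ bits, with a restart in case of a tie. The whole initialization takes $O(1)$ bulk steps on $O(S)$ records. By Lemma 8 and Theorem 3(a), a trial ends without a restart with probability at least $1/2$. So it suffices to analyze one trial.

We choose $K$ below so that $T\lambda^{K-1}\le S^{-9}$ for every batch. If all tasks are counted and none is wrong in round $K-1$, the final test is passed. The sequential fallback therefore has probability $O(S^{-8})$. Each of its steps costs $O(S)$ time, and by Theorem 3(a) the number of steps has second moment $O(S^2)$. By the Cauchy–Schwarz inequality, its expected cost is $O(1)$. For the same reason, uncounted tasks contribute only $O(1)$ to the expected costs below.

The runs of a round advance in lockstep, with one memory access per step. The active runs are redistributed evenly after each step. In its $i$-th step a run holds $O(i)$ private words and spends $O(i)$ local time. Two kinds of access require a search:

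- finding the latest earlier write to a cell;
- finding the residual degree of a node before task $t$.

For the second kind, we store the residual degrees at the start of the batch and search the ends of the batch's tasks, sorted by node and position.

*Case $J\le S^{1-\eta}$.* We may assume that $\eta\le1/3$, so $\kappa\le S^{-\eta}$ and $Q=O(1)$. Use a single batch. Then $\theta\le L$, so $\lambda\le CQL^3\kappa^{1/5}\le S^{-\eta/10}$ for large $S$, and $K=O(1)$ suffices. Searches are answered by sorting the requests together with the records being searched. The trial takes $O(1)$ bulk steps on $O(S)$ records.

*General case.* When $T'$ tasks remain, let the next batch have $k=\max(1,\lfloor T'/(2L^8)\rfloor)$ tasks. There are $O(L^9)$ batches, each with $\theta\le L^{-8}$. Since $Q=O(L)$ and $\rho\le L^2$, we have $\lambda=O(L^{-5})$, and $K=O(L)$ suffices. We show that a batch processes $O(k)$ records in expectation.

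In round $1$, cells are read directly. To answer the degree searches of step $i$, sort them together with every $2^i$-th task end of the batch, and finish with $O(i)$ steps of binary search. A run of $q$ phases then costs $O(q^2)$, and the sampled task ends cost $O(k)$ in total. By Theorems 3(a) and 4, the expected cost of round $1$ is $O(k+k\lambda Q^2)=O(k)$. Afterwards we sort the touches and writes of round $1$ by cell and position.

In later rounds only the dirty tasks are rerun, and all searches are binary. The latest earlier writer of a cell is found in one of two places. It is either among the sorted writes of the dirty tasks, or it is the first writer of that cell in round $1$, since all other writers in round $1$ are dirty.

To update the dirty set, take the earliest writer of each newly written cell and list the later round-$1$ touches of that cell. Every listed touch belongs to a task that is now dirty. Hence rounds $2,\dots,K$ cost $O(KQL)=O(L^3)$ per dirty task. By Theorem 4, the expected number of dirty tasks is $O(kL^{-4})$. The final test and the update of the memory take $O(1)$ further sorts of the write lists.

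Each batch takes $O(KQL)=O(L^3)$ bulk steps. The trial thus takes $O(L^{12})$ bulk steps on an expected total of $O(S)$ records. By Lemma 7, its expected time is $O(S/P+S^{\gamma/2}L^{O(1)})=O(m/P)$. The space used by a processor is bounded by its time.

On a PRAM, keep the dictionary as a sorted array and use parallel merge sort [21]. Each bulk step then takes polylogarithmic time on $m$ processors. ∎

## V. Results for Common Degree Sequences

**Corollary 6.** *Fix $\gamma\in(0,1)$ and let $P\le S^{1-\gamma}$. A uniform graph with a given graphical degree sequence can be generated in expected time $O(m/P)$ in each of the following cases.*

1. *$\Delta^2\le cS$, which includes $d$-regular graphs with $d\le cn$. The expected number of supersteps is polylogarithmic.*
2. *The graph is $d$-regular with $d\le n^{1-\eta}$, for a fixed $\eta>0$. The expected number of supersteps is constant.*
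3. *All degrees are positive, and for fixed $\tau>2$ and $K_0$, at most $K_0nk^{1-\tau}$ nodes have degree at least $k$, for every $k\ge1$. The expected number of supersteps is constant.*

*Proof.* Case 1 follows from $J\le\Delta^2$. In case 2, $J/S=d/n\le S^{-\eta/2}$. In case 3, put $a=1/(\tau-1)<1$. Then $d_i\le(K_0n/i)^a$, so
$$J=O(n^a\Delta^{1-a})=O\bigl(n^{1-(1-a)^2}\bigr).$$
Since $S\ge n$, Theorem 5 applies for large $n$ with any $\eta<(1-a)^2$. Inputs of bounded size take constant time. ∎

Case 3 is the class of power-law sequences studied in [6], [7], where $\tau$ had to exceed about $2.881$. One more sort of the output gives each processor an equal share of consecutive adjacency-list entries. This is the analogue of the uniform cost partitioning of [2].

## VI. Conclusion

When the hubs hold a small fraction of the degree sum, exact degrees and exact uniformity can be had with linear work and linear speedup on up to $m^{1-\gamma}$ processors. For power laws with exponent above $2$, this takes an expected constant number of communication rounds.

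The result has limits. The constant $c$ given by our proof is very small, so we do not cover the whole range $\Delta^2<S$, and we make no claim about practical running times. Whether every graphical sequence admits a generator with nearly linear work and polylogarithmically many rounds is not settled here.

## VII. Appendix

**Lemma 7.** *For fixed $\gamma$ and $P\le S^{1-\gamma}$, a bulk step on $N\le S^{O(1)}$ evenly spread records takes $O(1)$ supersteps and $O(N/P+S^{\gamma/2})$ expected time.*

*Proof.* The construction is standard; compare [20]. Let $b=\lceil S^{\gamma/4}\rceil$. A $b$-ary tree on the processors has constant depth. It computes prefix sums of $b$ counters per processor in $O(b^2)$ time. This gives a stable counting sort on $b$ values, and $O(1)$ such passes sort keys of $O(\log S)$ bits.

For dictionary access, sort the requests and keep one per key. Send it to the processor chosen by a hash function, and distribute the answers by prefix operations. Siegel's hash functions [22] take constant time, have descriptions of $O(b)$ words, and are $S^{\Omega(1)}$-wise independent, except with polynomially small probability. The requests do not depend on the hash function. By the Chernoff bound for limited independence [23], each processor receives $O(N/P+b)$ requests with high probability. It serves them from a local dictionary that takes constant time per operation with high probability [24]. The failure probabilities can be made smaller than any fixed power of $1/S$, so failures do not affect the expected time. ∎

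**Lemma 8.** *The initial pinning $\pi$ satisfies (2) with probability at least $2/3$. Given $\pi$, the graph $G$ is uniform on $\Omega(\pi)$.*

*Proof.* Expose the mates of the stubs of $u$ one at a time. Call an exposure a collision if the mate lies at $u$ or at an earlier partner of $u$. These are at most $\Delta$ nodes, so they hold at most $J$ stubs, while at least $S-2\Delta\ge S/2$ stubs are available. The number $X$ of collisions is therefore dominated by a binomial variable with parameters $d_u$ and $2\kappa$. Moreover, $p_u\le2X$.

Thus $\mathbb E\sum_up_u\le4\kappa S$, and the first part of (2) fails with probability at most $1/6$. The Chernoff bound gives $\Pr\{X\ge t\}\le2^{-t}$ for $t\ge12\kappa d_u$. Taking $t=12\kappa d_u+2L$ and summing over $u$ shows that the second part fails with probability at most $1/S$.

A multigraph with $l$ loops and multiplicities $a_e$ arises from $\prod_ud_u!\big/\bigl(2^l\prod_ea_e!\bigr)$ pairings. This number depends only on $\pi$, which gives uniformity. ∎

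**Lemma 9.** *A candidate with no flaw is valid.*

*Proof.* If $z\notin B(w)$, then $z$ is not a hub and $wz$ is an unpinned non-edge, which is light by (F1). Edges of $G$ are always unpinned. This gives every requirement except that the five pairs be distinct. An edge cannot equal a non-edge, so it remains to compare pairs of the same status.

For an up-candidate, $y\notin B(x)$ gives $y\notin\{x,x'\}$, so $xx'\ne yy'$. Also $x\ne v$, because $v\in B(u)$. Together with $x\ne y$, this gives $ux\ne vy$. Since $xx'$ is an edge and $xu$ is not, we have $x'\notin\{u,x\}$, so $x'y'\ne ux$. In the same way, $x'y'\ne vy$.

For a down-candidate, $x'\notin B(y)$ gives $x'\ne y$, and $x'\ne y'$ because $(x',y')$ is an arc. So $xx'\ne yy'$. Since $u,x\in B(x)$, we have $x'y'\ne ux$, and likewise $x'y'\ne vy$. Finally, $ux\ne vy$. For $u=v$ this is the condition $x\ne y$, and for $u\ne v$ equality would make the pinned pair $uv$ an edge. ∎
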